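# Regularized Fitted Q-Iteration on a Periodic Bang-Bang Integrator Can Diverge, but Not with One Joint

Claude

*Autonomous unpublished manuscript*

***Abstract*— Kernel-based regularized fitted Q-iteration was demonstrated on a robot arm whose joints move by $\pm\tau$ at each step. We ask whether the iteration is stable for these dynamics, taking periodic joints, uniform sampling, infinite data and no truncation. With one joint, the iterates are bounded for every translation-invariant kernel. Now take two or more joints, a Gaussian kernel, a small step and a discount factor near one. Then every small enough regularization coefficient admits a reward for which the iterates grow exponentially, although $Q^*$ lies in the hypothesis space. With three joints this happens at the step and discount factor of the original experiment, and the greedy policies suffer constant loss. The discount factor needed decays faster than any power of the number of joints. For Sobolev kernels of integer order at least four (three or more joints, small step, discount near one), a single smooth reward produces errors that tend to infinity as the coefficient tends to zero.**

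## I. INTRODUCTION

A complexity penalty keeps a single regression under control. In fitted Q-iteration, however, each regression supplies the targets for the next, and it is less clear what the penalty achieves. Farahmand, Ghavamzadeh, Szepesvári and Mannor [8] bound the error of the kernel version, assuming that the iterates stay bounded and that their Bellman images lie in the hypothesis space. They then apply it to a three-joint arm with controls in $\{-1,1\}^3$. These dynamics are deterministic, so the maximum over actions leaves kinks in the targets, and the bound does not apply. Can the iteration diverge on such an arm?

Divergence of fitted value methods is well known. The classical examples [2], [16] use a few features and transitions designed to defeat them, and [4] reports divergence experimentally on simple navigation tasks. For linear policy evaluation, [14] gives an exact spectral criterion, and [10] studies linear Q-learning as a switching system. Stability can be secured by non-expansive fits [9], [18], by a large ridge penalty [19], or, in policy evaluation, by reweighting the data [17]. A moderate penalty can fail on finite examples [11].

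None of this settles the question for the arm, where nearly everything is favorable. The transitions are fixed translations. Every action preserves the sampling distribution, and the concentrability coefficients of [12] are bounded. The kernel is universal, and the regression is an $L^2$ contraction that commutes with every action.

Here we show that the answer depends on the number of joints. We work with periodic joints, uniform sampling and untruncated iterates, mostly in the infinite-data limit. With one joint, the maximum cannot increase the norm of the difference between the two action values, and this prevents divergence (Theorem 1). With more joints, the maximum couples triples of frequencies that sum to zero. It strengthens such a pattern and creates overtones that keep its peaks from rising. The penalty removes the overtones, so the pattern grows. Resonant triples are familiar from pattern formation [6] and crystallization [1], and we borrow the hexagonal and cubic patterns from there.

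We prove divergence for suitable rewards, small regularization and large enough discount factors in four settings: two or more joints (Theorem 3), many joints (Theorem 4), Sobolev penalties (Theorem 5), and the parameters of [8] (Theorem 7). Corollary 8 treats finite samples, and Corollary 6 draws a consequence for Hamilton–Jacobi equations. We know of no earlier proof of divergence for fixed translation dynamics and a universal kernel that holds at all small regularization levels.

## II. BACKGROUND AND NOTATION

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. For a function $g$ on a torus, $\langle g\rangle$ and $\|g\|$ are its mean and $L^2$-norm under the uniform probability measure. For functions of a state and an action, $\|\cdot\|^2$ is also averaged over the actions. We write $g^\pm=\max(\pm g,0)$.

**Assumption A1** The state space is $\mathbb T^d$ and the action set is $\{-1,1\}^d$. Action $u$ moves $x$ to $x+\tau u$, where $\tau=2\pi/q$ for a positive integer $q$. The reward $r(x,u)$ is deterministic, measurable and bounded by $R_{\max}$. The discount factor is $\gamma\in(0,1)$.

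This assumption is in force throughout. The optimal action-value function $Q^*$ is the unique bounded fixed point of
$$(TQ)(x,u)=r(x,u)+\gamma\max_{u'}Q(x+\tau u,u').$$
We write $V^\pi$ for the value of a policy $\pi$, and $V^*=\max_uQ^*(\cdot,u)$. A trajectory stays in one coset of $\tau\mathbb Z^d$. Hence, from a uniform start, the state density under any policy never exceeds $q^d$.

With $U$ uniform on $[-1,1]$, we will use the identities
$$\langle|\sin y|\,F(\cos y)\rangle=\tfrac2\pi\,\mathbb EF(U),\qquad \langle|\cos y|\cos2y\rangle=\tfrac2{3\pi}.\tag{1}$$

## III. ALGORITHM

A translation-invariant kernel is specified by positive summable coefficients $\mu_\xi=\mu_{-\xi}$, $\xi\in\mathbb Z^d$. As in the experiment of [8], each action has its own copy of the kernel. The hypothesis space $\mathcal H$ has norm
$$\|Q\|_{\mathcal H}^2=2^{-d}\sum_u\sum_\xi|\hat Q(\xi,u)|^2/\mu_\xi .$$
The *Gaussian* kernel has $\mu_\xi=e^{-\sigma^2|\xi|^2/2}$. The *Sobolev* kernel of order $m>d/2$ has $\mu_\xi=(1+|\xi|^2)^{-m}$.

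Given $M$ independent uniform state-action pairs $Z_i$, the algorithm computes
$$\tilde Q_{k+1}=\arg\min_{Q\in\mathcal H}\ \frac1M\sum_{i=1}^M\big(Q(Z_i)-T\tilde Q_k(Z_i)\big)^2+\lambda\|Q\|_{\mathcal H}^2 .\tag{2}$$
Replacing the average by its expectation gives the infinite-data iteration
$$Q_{k+1}=STQ_k,\tag{3}$$
where $S$ multiplies the Fourier coefficient at $\xi$ by $(1+\lambda/\mu_\xi)^{-1}$. Both iterations start from zero.

The map $ST$ is $\gamma2^{d/2}$-Lipschitz, so (3) converges if $\gamma<2^{-d/2}$. We call the iteration *unstable at $\lambda$* if $\|Q_k\|$ grows exponentially for some reward such that $r$ and $Q^*$ are trigonometric polynomials in $x$ and $Q^*$ does not depend on the action. The iteration is positively homogeneous in $r$, so both functions can then be made arbitrarily small in $\mathcal H$.

## IV. ERROR PROPAGATION

*Theorem 1 (One joint):* Let $d=1$. For every translation-invariant kernel, every $\lambda>0$ and every reward,
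$$\limsup_k\|Q_k\|\le\frac{3R_{\max}}{(1-\gamma)^2}.$$
If $Q^*$ does not depend on the action, then
$$\limsup_k\|Q_k-Q^*\|\le\frac{3\|SQ^*-Q^*\|}{(1-\gamma)^2}.$$

*Proof:* Let $V_k=\max_uQ_k(\cdot,u)$ and $b_u=Sr(\cdot,u)$. Then
$$Q_{k+1}(x,u)=b_u(x)+\gamma(SV_k)(x+\tau u).\tag{4}$$
Put $B=\max_u\|b_u\|$ and $w_k=Q_k(\cdot,1)-Q_k(\cdot,-1)$, so that
$$V_k=Q_k(\cdot,-1)+w_k^+=Q_k(\cdot,1)+w_k^-.$$
The pairs $(x+\tau,-1)$ and $(x-\tau,1)$ lead to the same state. Hence, for $k\ge1$,
$$V_k(x+\tau)-V_k(x-\tau)=b_{-1}(x+\tau)-b_1(x-\tau)+\big[w_k^+(x+\tau)-w_k^-(x-\tau)\big].$$
The bracket is an upwind step of the kind used in [7]. It is a difference of nonnegative functions, so its squared norm is at most $\|w_k^+\|^2+\|w_k^-\|^2=\|w_k\|^2$. Since $S$ is a contraction commuting with translations,
$$\|w_{k+1}\|\le4B+\gamma\|w_k\|.$$

Next, $V_k$ is the mean of the two action values plus $|w_k|/2$. Thus $m_k=\max_u\|Q_k(\cdot,u)\|$ satisfies $m_{k+1}\le B+\gamma m_k+\|w_k\|/2$, and $\limsup m_k\le3B/(1-\gamma)^2$.

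If $Q^*$ does not depend on the action, then $Q_k-Q^*$ satisfies (4) with $b_u=SQ^*-Q^*$, and the same argument applies. ∎

For several joints we follow functions of $y=(nx_1,\dots,nx_J)$, where $J\le d$ and $n$ is a positive integer. Fix a multiple $t$ of $\tau$. We always take $n$ in the residue class modulo $q$ on which $n\tau\equiv t\pmod{2\pi}$, so that action $u$ moves $y$ to $y+tu$. Let $S_n$ denote the action of $S$ on functions of $y$, and define
$$\Phi g(y)=\max_{u\in\{-1,1\}^J}g(y+tu),\qquad H(g)=\sum_i|\partial_ig|.$$
The map $\Phi$ is positively homogeneous and commutes with adding constants. It is non-expansive in the supremum norm and $\Lambda$-Lipschitz in $L^2$, where $\Lambda=2^{J/2}$. Taylor's formula, applied to each translate, gives
$$\|\Phi g-g-tH(g)\|\le C_Jt^2\|\Delta g\|.\tag{5}$$

Consider the reward
$$r(x,u)=\gamma h(y+tu)-f(y).\tag{6}$$
By induction, $Q_k(x,u)=\gamma g_k(y+tu)-S_nf(y)$ for $k\ge1$, where
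$$g_1=S_nh,\qquad g_{k+1}=\gamma S_n\Phi g_k+S_n(h-S_nf).\tag{7}$$
When $h=f$, (6) is a potential-based shaping of the zero reward [13], and $Q^*=-f$.

Let $\mathcal G\subset L^2(\mathbb T^J)$ consist of the functions invariant under a group generated by some coordinate permutations, sign changes and translations. It is preserved by $\Phi$, and by $S_n$ for Gaussian and Sobolev kernels. For an integer $N$, let $E$ be the functions in $\mathcal G$ with frequencies in $0<|\xi|^2\le N$. Let $P$ be the orthogonal projection onto $E$.

Given a linear functional $\ell$ on $E$ and $f\in E$ with $\ell(f)=1$, put
$$\mathcal B_\eta=\{p\in E:\ \ell(p)=1,\ \|p-f\|\le\eta\}.$$
We call $\mathcal B_\eta$ a *trap with gain $\rho$* if there is $\eta'<\eta$ such that every $p\in\mathcal B_\eta$ has $P\Phi p\in\alpha\mathcal B_{\eta'}$ for some $\alpha\ge\rho$. Finally, let $\zeta_n$ be the norm of $S_n-P$ on the mean-zero functions in $\mathcal G$.

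*Lemma 2 (Trapping):* Consider a trap with gain $\rho$, and let $1<\theta<\theta_0\le\gamma\rho$. Put $C_0=2\|f\|+\eta+2$. Let $\varepsilon$ be small enough in terms of $\theta,\theta_0,\eta,\eta',\|f\|,\|\ell\|$ alone. If $h\in\mathcal G$, $\|h-f\|\le\varepsilon/\Lambda$ and $\zeta_n\le\varepsilon/\Lambda^2$, then
$$g_k=\text{const}+a_k(p_k+e_k),\qquad a_k\ge\theta^{k-1},\quad p_k\in\mathcal B_\eta,\quad\|e_k\|\le C_0\varepsilon/\Lambda .$$
In particular, $\|g_k\|\ge\theta^{k-1}/(2\|\ell\|)$.

*Proof:* Both $g_1-f$ and $b=S_n(h-S_nf)$ have norm at most $(1+\|f\|)\varepsilon/\Lambda$. This settles $k=1$.

Assume the claim for $k$, and take $C_0\varepsilon\le1$. Modulo constants,
$$\frac{g_{k+1}}{a_k}=\gamma P\Phi p_k+\gamma P\big(\Phi(p_k+e_k)-\Phi p_k\big)+\Big[\gamma(S_n-P)\Phi(p_k+e_k)+\frac b{a_k}\Big].$$
The first term lies in $\alpha\mathcal B_{\eta'}$ with $\alpha\ge\theta_0$. The second lies in $E$ and has norm at most $C_0\varepsilon$. For small $\varepsilon$, their sum is therefore $\alpha'p_{k+1}$ with $\alpha'\ge\theta$ and $p_{k+1}\in\mathcal B_\eta$. With its mean removed, the bracket has norm at most
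$$\zeta_n\Lambda(\|f\|+\eta+1)+\|b\|\le C_0\varepsilon/\Lambda .$$
Setting $a_{k+1}=\alpha'a_k$ completes the induction. The last claim follows because $p_k$ has mean zero and norm at least $1/\|\ell\|$. ∎

For a Gaussian kernel, choose $n$ so that $\sigma^2n^2(N+\frac12)/2\sim\log(1/\lambda)$. Then $\lambda/\mu_{n\xi}\to0$ for $|\xi|^2\le N$, and $\lambda/\mu_{n\xi}\to\infty$ uniformly for $|\xi|^2\ge N+1$. Hence
$$\zeta_n\to0\quad\text{as }\lambda\to0.\tag{8}$$
For this kernel, any trap with $\gamma\rho>1$ thus gives instability at all small $\lambda$.

## V. $L^2$-LOWER BOUNDS FOR GAUSSIAN AND SOBOLEV KERNELS

Theorem 1 fails as soon as there is a second joint.

*Theorem 3 (Two or more joints):* There are absolute constants $q_0$ and $\gamma_0<1$ with the following property. If $d\ge2$, $q\ge q_0$, $\gamma\ge\gamma_0$ and the kernel is Gaussian, then the iteration is unstable at all sufficiently small $\lambda$.

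*Proof:* Take $J=2$. Let $\mathcal G$ be the functions that are even in each coordinate and invariant under the shift $(\pi,\pi/2)$. For $N=5$, the space $E$ is spanned by $f_1=\cos2y_1$ and $f_2=\cos y_1\cos2y_2$. Let $\ell$ be the coefficient of $f_2$. We show that the segment $\{af_1+f_2:\frac12\le a\le1\}$, centered at its midpoint $f$, is a trap.

For $p=af_1+f_2$ and $z=1/(4a)$,
$$H(p)=4a|\sin y_1|\,|\cos y_1+z\cos2y_2|+2|\cos y_1|\,|\sin2y_2|.$$
For $|v|\le1$ we have
$$\mathbb E\big[|U+v|U\big]=\frac v2-\frac{v^3}6,\qquad \mathbb E\big[|U+v|(2U^2-1)\big]=\frac{v^4}6-\frac{v^2}2 .$$
Together with (1), these give $PH(p)=\alpha af_1+\beta f_2$, where
$$\beta=\frac2\pi\Big(1-\frac{z^2}4\Big)>0.59,\qquad \alpha=\frac{64z}{3\pi^2}-2z^2\beta .$$
By (5), $\ell(P\Phi p)=1+t\beta+O(t^2)$. After normalization, $a$ becomes $a+ta(\alpha-\beta)+O(t^2)$.

Now $\alpha-\beta>0.18$ at $a=\frac12$, and $\alpha-\beta<-0.16$ at $a=1$. So there is an absolute $t_0$ such that, for $0<t\le t_0$, this continuous map sends $[\frac12,1]$ into its interior and the gain is at least $1+t/2$. For large $q$, some multiple of $\tau$ lies in $[t_0/2,t_0]$. Choose $\gamma_0>(1+t_0/4)^{-1}$, and apply Lemma 2 and (8) with $h=f$. ∎

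With many joints, even heavy discounting does not restore stability.

*Theorem 4 (Many joints):* For every $\kappa>0$ there is $d_0$ with the following property. Let $d\ge d_0$, $q\ge12$ and $\gamma\ge d^{-\kappa}$. Then, for every Gaussian kernel and every Sobolev kernel of order $m>d/2$, the iteration is unstable at all sufficiently small $\lambda$.

*Proof:* Fix $N\equiv2\pmod4$ with $(N-1)/2>\kappa$, and a multiple $t\in[\pi/6,\pi/3]$ of $\tau$. Let $J$ be the largest even integer not exceeding $d/(2N+4)$. Implied constants below do not depend on $J$ or $t$.

Let $\mathcal G$ be the functions invariant under all permutations, all sign changes and the shift $(\pi,\dots,\pi)$. Their frequencies have even $|\xi|^2$. Write
$$c_i=\cos y_i,\qquad s_i=|\sin y_i|,\qquad \Sigma=\sum_ic_i.$$
Let $\Pi$ be the $N$th elementary symmetric polynomial of the $c_i$, so that $\|\Pi\|^2=2^{-N}\binom JN$. Take $f=\Pi/\|\Pi\|$ and $\ell(g)=\langle gf\rangle$.

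*The maximum.* Let $p\in\mathcal B_\eta$. The frequencies of $f$ form a single orbit of the group, so $p-f$ has none of them. Every other frequency of $E$ has at most $N-2$ nonzero entries, and there are $O(J^{N-2})$ of these. By Cauchy–Schwarz, $\|p-f\|_\infty=O(J^{N/2-1})$. Also $N!\,\Pi=\Sigma^N+O(J^{N-1})$, by counting the terms with a repeated index. Therefore
$$N!\,\|\Pi\|\,p=\Sigma^N+O(J^{N-1})\quad\text{uniformly.}$$

The two values $\cos(y_i\pm t)$ are $c_i\cos t\pm s_i\sin t$. Hence $\Phi(\Sigma^N)=(L+Y)^N$, where
$$L=\tfrac2\pi J\sin t,\qquad Y=|\Sigma|\cos t+\sin t\sum_i\big(s_i-\tfrac2\pi\big).$$
Both sums in $Y$ have bounded, independent, centered terms. So $\|Y\|\le2\sqrt J$ and $\|Y^j\|=O(J^{j/2})$. The binomial expansion now gives, in $L^2$,
$$P\Phi p=\frac{NL^{N-1}}{N!\,\|\Pi\|}\big(PY+O(1)\big).\tag{9}$$
Only the $O(1)$ term depends on $p$ and $\eta$.

*The resonance.* Functions of one variable are orthogonal to $f$, so $\ell(PY)=\cos t\,\langle|\Sigma|f\rangle$. Put $\alpha(\omega)=\langle\cos(\omega c_1)\rangle$ and $\beta(\omega)=\langle c_1\sin(\omega c_1)\rangle$. From $|z|=\frac2\pi\int_0^\infty(1-\cos\omega z)\,\omega^{-2}d\omega$ and $i^N=-1$, we get
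$$\langle|\Sigma|\,c_1\cdots c_N\rangle=\frac2\pi\int_0^\infty\beta^N\alpha^{J-N}\,\frac{d\omega}{\omega^2}.$$
Both exponents are even, so the integrand is nonnegative. For $\omega\le J^{-1/2}$ we have $\beta\ge\omega/4$ and $\alpha^{J-N}\ge(1-\frac1{4J})^J\ge\frac34$. The integral is thus at least a constant times $J^{-(N-1)/2}$.

Summing over the monomials of $\Pi$ gives $\ell(PY)\ge2c\sqrt J$, where $c>0$ depends only on $N$. Choose $\eta'=3/c$ and $\eta=2\eta'$. By (9), for large $J$ the set $\mathcal B_\eta$ is a trap with gain of order $J^{(N-1)/2}$. So $\gamma\rho\ge2$ for large $d$, and the $\varepsilon$ of Lemma 2 can be chosen independently of $d$.

*The kernels.* The Gaussian case follows from (8). In the Sobolev case, choose $n$ so that $\lambda(1+n^2(N+1))^m\to1$ as $\lambda\to0$. No frequency has $|\xi|^2=N+1$, so
$$\limsup_{\lambda\to0}\zeta_n\le\Big(\frac{N+1}{N+2}\Big)^m\le e^{-d/(2N+4)}\le e^{-J}.$$
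For large $J$ this is less than $\varepsilon2^{-J}=\varepsilon/\Lambda^2$, and Lemma 2 applies with $h=f$. ∎

So far the reward has depended on $\lambda$. For Sobolev kernels, one reward can defeat all small coefficients. The next theorem covers every admissible integer order when $d\ge6$.

*Theorem 5 (Sobolev kernels):* There are absolute constants $q_1$, $\gamma_1<1$ and $\theta>1$ with the following property. Let $d\ge3$, $q\ge q_1$ and $\gamma\ge\gamma_1$. Let the kernel be Sobolev of integer order $m\ge4$, with $m>d/2$.

(a) The iteration is unstable at all sufficiently small $\lambda$.

(b) There is a single $C^\infty$ reward, with $Q^*\in C^\infty$, such that for all sufficiently small $\lambda$,
$$\|Q_k-Q^*\|\ge\theta^k\qquad\text{whenever}\quad\log^2(1/\lambda)\le k\le\lambda^{-1/(4m)}.$$

*Proof of (a):* Take $J=3$. Let $\mathcal G$ be the functions invariant under permutations and under all diagonal shifts. Their frequencies satisfy $\xi_1+\xi_2+\xi_3=0$, so $|\xi|^2$ is $0$, $2$ or at least $6$. Each $g\in\mathcal G$ is therefore $\text{const}+af+w$, where
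$$f=\sqrt{2/3}\,\sum_{i<j}\cos(y_i-y_j),\qquad\|f\|=1,$$
and $w$ lies in the subspace $\mathcal W$ with frequencies $|\xi|^2\ge6$. On $\mathcal W$, the operator $A=-\Delta/6$ is at least the identity.

The three partial derivatives of $g\in\mathcal G$ sum to zero, which implies $H(g)^2\le\frac83|\nabla g|^2$. Hence $\|H(f)\|^2\le\frac{16}3$ and $\|H(w)\|\le4\|Aw\|$. Moreover,
$$|\partial_1f|=2\sqrt{2/3}\,\Big|\sin\Big(y_1-\frac{y_2+y_3}2\Big)\Big|\,\Big|\cos\frac{y_2-y_3}2\Big|.$$
This is $\pi$-periodic in $y_1$, so it is orthogonal to the two terms of $f$ that involve $y_1$. By (1) and symmetry,
$$\langle H(f)\rangle^2=\frac{384}{\pi^4},\qquad\langle H(f)f\rangle=\frac{16}{3\pi^2}>0.54 .$$
The component of $H(f)$ in $\mathcal W$ thus has squared norm at most $\frac{16}3-\frac{384}{\pi^4}-\frac{256}{9\pi^4}<1.05^2$. Since $|H(f+w)-H(f)|\le H(w)$, we conclude that whenever $\|Aw\|\le0.057$,
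$$H(f+w)=\text{const}+\alpha f+v,\qquad\alpha\ge0.312,\quad v\in\mathcal W,\quad\|v\|\le1.278.\tag{10}$$
By (5), there is an absolute $t_1$ such that, for these $w$ and $0<t\le t_1$,
$$\Phi(f+w)=\text{const}+(1+t\alpha')f+w+tv',\qquad\alpha'\ge0.31,\quad v'\in\mathcal W,\quad\|v'\|\le1.28 .$$

For large $q$, fix a multiple $t\in[t_1/2,t_1]$ of $\tau$. For small $\lambda$, choose $n$ with
$$0.29\,t\le\lambda(1+2n^2)^m\le0.3\,t.\tag{11}$$
On $\mathcal W$, the symbol of $S_n^{-1}-I$ is at least $0.29t\,\big(\frac{1+n^2|\xi|^2}{1+2n^2}\big)^4$. As $0.29\cdot3^4>23$, this gives $S_n^{-1}\ge I+23tA^2$ on $\mathcal W$ for large $n$.

Let $w'=S_n(w+tv')$. Pairing $S_n^{-1}w'=w+tv'$ with $A^2w'$ yields
$$\|Aw'\|^2+23t\|A^2w'\|^2\le\|Aw\|\,\|Aw'\|+1.28\,t\|A^2w'\|.$$
This is impossible if $\|Aw'\|>0.057$, because $\|A^2w'\|\ge\|Aw'\|$ and $23\cdot0.057>1.28$. So $S_n\Phi$ preserves the cone
$$\{\text{const}+af+w:\ a>0,\ \|Aw\|\le0.057a\},$$
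and multiplies $a$ by at least $(1+0.31t)/(1+0.3t)>1$.

With $h=f$, both $g_1$ and the last term of (7) are positive multiples of $f$. So the $g_k$ stay in the cone. If $\gamma_1$ is close enough to one, then $\|g_k\|\ge c\,\theta_1^k$ for absolute constants $c>0$ and $\theta_1>1$. ∎

*Proof of (b):* We place patterns of different frequencies in regions that the dynamics never connect.

Let $n_j$ be the least admissible integer exceeding $1.01^{j/(2m)}$. For each small $\lambda$, (11) holds for some $n_j$ with $j\asymp\log(1/\lambda)$. Choose smooth $\tau$-periodic functions $\chi_j$ with disjoint supports, such that $\chi_j=1$ on an interval $I_j\subset(0,\tau)$ of length $\asymp j^{-2}$ and the $l$th derivative of $\chi_j$ is $O(j^{2l})$. Put
$$F_j(x)=e^{-j^{3/2}}f(n_jx_1,n_jx_2,n_jx_3),\qquad F(x)=\sum_j\chi_j(x_1)F_j(x).$$
The series converges in $C^\infty$. The reward $r(x,u)=\gamma F(x+\tau u)-F(x)$ has $Q^*=-F$.

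Fix $\lambda$ and its index $j$. Let $r'$ and $Q_k'$ be the reward and iterates obtained by replacing $F$ with $F_j$. The set $\Omega=\{x:x_1\bmod\tau\in I_j\}$ is invariant under every action, and $r=r'$ on it.

Let $\omega=\lambda^{-1/(2m)}$. By partial fractions, the symbol of $S$ is a fixed linear combination of the functions $(\omega^{-2}-z+|\xi/\omega|^2)^{-1}$ with $z^m=-1$. For small $\lambda$, the numbers $\omega^{-2}-z$ stay in a compact subset of $\mathbb C\setminus(-\infty,0]$. On such a set, the resolvent kernels of the Laplacian on $\mathbb R^d$ are uniformly integrable and decay at a uniform exponential rate. So $S$ is convolution with a function $\psi$ satisfying
$$\int_{\mathbb R^d}|\psi(x)|\,e^{c\omega|x|}\,dx\le C,$$
with $c,C>0$ independent of $\lambda$.

Let $W(x)=\exp\big(c\omega\operatorname{dist}(x,\Omega^c)\big)$. This weight is invariant under every action and equals one off $\Omega$. Therefore
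$$\|W(Q_{k+1}-Q'_{k+1})\|_\infty\le C\big(\|r-r'\|_\infty+\|W(Q_k-Q_k')\|_\infty\big),$$
and $|Q_k-Q_k'|\le C_1^k/W$ for a constant $C_1$.

Let $\Omega'\subset\Omega$ correspond to the middle third of $I_j$. There $\log W$ is at least of order $\omega/j^2$. So, for small $\lambda$, we have $|Q_k-Q_k'|\le1$ on $\Omega'$ for all $k\le\sqrt\omega$. Since $Q_k'$ is invariant under diagonal shifts of $(x_1,x_2,x_3)$, its mean square on $\Omega'$ equals $\|Q_k'\|^2$. Part (a) now gives
$$\|Q_k-Q^*\|\ge c'j^{-1}e^{-j^{3/2}}\theta_1^k-C'.$$
For small $\lambda$ and $k\ge\log^2(1/\lambda)$, this exceeds $\theta_1^{k/2}$. ∎

In continuous time, the Sobolev penalty corresponds to a hyperviscosity. For the one-dimensional Burgers equation, bounded solutions converge to the entropy solution as the hyperviscosity vanishes [15]. Blow-up is known for superquadratic Hamiltonians [3]. Estimate (10) gives an instability for a Hamiltonian that is convex and globally Lipschitz.

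*Corollary 6 (Vanishing hyperviscosity):* Let $m\ge4$. There are solutions of
$$\partial_sv=\sum_{i=1}^3|\partial_iv|-\epsilon(-\Delta)^mv\quad\text{on }\mathbb T^3$$
whose initial data tend to zero in $C^\infty$ as $\epsilon\to0$, while $\|v(s)\|\to\infty$ at every time $s>0$.

*Proof:* Choose $n$ with $\beta=2^m\epsilon n^{2m-1}\in[0.29,0.3]$. With $f$ as in Theorem 5, let $g$ solve
$$\partial_sg=H(g)-\beta(-\Delta/2)^mg,\qquad g(0)=f.$$
The nonlinearity is Lipschitz from $H^1$ to $L^2$, so there is a unique global strong solution. By uniqueness it stays in $\mathcal G$.

Write $g=\text{const}+af+w$. While $\|Aw\|\le0.057a$, (10) gives, for almost every $s$,
$$a'\ge\frac a{100},\qquad\frac12\frac d{ds}\|Aw\|^2\le\|A^2w\|\big(1.28a-23\|A^2w\|\big).$$
The last expression is negative once $\|Aw\|\ge0.056a$. So $\|Aw\|/a$ never reaches $0.057$, and $a(s)\ge e^{s/100}$. Now take $v(s,x)=e^{-\sqrt n}g(ns,nx)$. ∎

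## VI. THE THREE-JOINT SERVOING PROBLEM

The experiment in [8] uses three joints, a step of $0.02$, uniform samples from $(-1,1)^3$, a Gaussian kernel and $\gamma=0.95$. Identifying opposite faces of the cube gives A1 with $d=3$ and $q=100$. The following theorem covers these values, with a different reward. It also shows that the growth damages the policy.

*Theorem 7 (Policy loss):* Let $d\ge3$, $q\ge100$ and $\gamma\ge0.94$, and let the kernel be Gaussian. Then the iteration is unstable at all sufficiently small $\lambda$. Moreover, there is $c=c(\gamma)>0$ with the following property. For each sufficiently small $\lambda$, there is a Lipschitz reward with $|r|\le1$, whose $Q^*$ is a trigonometric polynomial, such that
$$\|Q_k-Q^*\|\ge c\,(1.065\gamma)^k\qquad\text{and}\qquad\langle V^*-V^{\pi_k}\rangle\ge c$$
for every $k\ge1$ and every policy $\pi_k$ greedy for $Q_k$.

*Proof:* Take $J=3$ and $N=2$, with $\mathcal G$, $c_i$ and $s_i$ as in Theorem 4. Then $E$ is spanned by
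$$f=c_1c_2+c_2c_3+c_3c_1,\qquad\|f\|^2=\tfrac34,\qquad f\ge-1.$$
So $\{f\}$ is a trap with gain $\rho=\frac43\langle f\,\Phi f\rangle$, provided this number is positive. Since $\tau<0.07$, we can fix a multiple $t\in[0.13,0.2]$ of $\tau$.

*The gain.* Let $j,l$ denote the two indices other than $i$. Then $\Phi f$ is the maximum over $\varsigma\in\{-1,1\}^3$ of
$$G_\varsigma=f\cos^2t+\cos t\sin t\sum_i\varsigma_is_i(c_j+c_l)+\sin^2t\sum_{i<i'}\varsigma_i\varsigma_{i'}s_is_{i'}.$$
Let $G$ be its value at $\varsigma_i=\operatorname{sgn}(c_j+c_l)$.

Using $|c_1+c_2|=2|\cos\frac{y_1+y_2}2|\,|\cos\frac{y_1-y_2}2|$ and (1), we find
$$\langle fs_3|c_1+c_2|\rangle=\frac{16}{3\pi^3}.$$
For $|z|\le1$ we have $\mathbb E\operatorname{sgn}(U+z)=z$ and $\mathbb E[U\operatorname{sgn}(U+z)]=(1-z^2)/2$. Hence
$$\langle f\varsigma_1\varsigma_2s_1s_2\rangle=\frac4{\pi^2}\Big\langle\frac{s_3^4}4+c_3^2s_3^2\Big\rangle=\frac7{8\pi^2}.$$

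Flipping signs lowers the linear terms. It changes a pair term only when exactly one of its two signs flips. Therefore
$$0\le\Phi f-G\le2\sin t\sum_is_i\big[(s_j+s_l)\sin t-|c_j+c_l|\cos t\big]^+.$$
To average the last factor, take $y_j,y_l\in[0,\pi]$ and write them as $\frac\pi2+z\pm v$. The pair $(z,v)$ has density $2/\pi^2$ on $|z|+|v|\le\pi/2$, and the bracket equals $2\cos v\,\sin(t-|z|)$. Its positive part thus has mean at most $16(1-\cos t)/\pi^2$.

Combining these estimates with $f\ge-1$,
$$\begin{aligned}\rho&\ge\cos^2t+\frac{64}{3\pi^3}\cos t\sin t+\frac7{2\pi^2}\sin^2t-\frac{256}{\pi^3}\sin t\,(1-\cos t)\\&\ge1+0.688t-0.646t^2-4.6t^3 .\end{aligned}$$
The cubic is concave for $t>0$ and exceeds $1.068$ at both $0.13$ and $0.2$. So $\rho\ge1.068$. Lemma 2 applies with $\theta=1.065\gamma>1$, and (8) gives instability.

*The loss.* In (6), take $h=f-\delta\big(f/\gamma+\Phi(-f)\big)$ with $\delta>0$. Substitution in the Bellman equation shows that
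$$Q^*(x,u)=-f(y)-\delta f(y+tu),\qquad V^*=-f+\delta\,\Phi(-f).$$
Given $\varepsilon$, Lemma 2 applies once $\delta$ and $\lambda$ are small, and $\delta$ need not depend on $\lambda$. The first bound follows from
$$\|Q_k-Q^*\|\ge\gamma\|g_k\|-(\zeta_n+\delta)\|f\|.$$

An optimal action minimizes $f(y+tu)$, whereas $\pi_k$ maximizes $(f+e_k)(y+tu)$. Hence
$$V^*-V^{\pi_k}\ge V^*-Q^*(\cdot,\pi_k)\ge\delta\Big(\Phi f+\Phi(-f)-2\max_u|e_k(y+tu)|\Big).\tag{12}$$
The function $\Phi f+\Phi(-f)$ is continuous and nonnegative, and it is positive at $y=(t,t,t)$. Its mean is therefore bounded away from zero for $t\in[0.13,0.2]$. The subtracted term has mean at most $2\Lambda\|e_k\|\le2C_0\varepsilon$. So a small $\varepsilon$ gives the second bound. Finally, divide $r$ by a bound on $|r|$ that does not depend on $\lambda$. ∎

In [8], $\lambda$ is taken to be a negative power of the sample size, and the number of iterations is logarithmic. The instability is already visible on that scale.

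*Corollary 8 (Finite samples):* In the setting of Theorem 7, let $\lambda=M^{-b}$ for some $b>0$, and take the reward constructed there for this $\lambda$. Run (2), with fresh or reused samples, for $K=\lfloor\kappa\log M\rfloor$ iterations, where $\kappa>0$ is small enough in terms of $d$. Then there is $\kappa'>0$ such that, with probability tending to one as $M\to\infty$, we have $\|\tilde Q_K-Q^*\|\ge M^{\kappa'}$ and every policy greedy for $\tilde Q_K$ has mean loss at least $c/2$.

*Proof:* We use a covariance-operator argument in the style of [5]. Equip $\mathcal H$ with the norm $\|Q\|_\lambda^2=\|Q\|^2+\lambda\|Q\|_{\mathcal H}^2$. Its evaluation functionals $\phi_z$ have squared norm
$$\mathcal N=2^d\sum_\xi(1+\lambda/\mu_\xi)^{-1}=O\big((\log M)^{d/2}\big).$$
Let $\Gamma=\mathbb E[\phi_Z\otimes\phi_Z]\le I$, and let $\tilde\Gamma$ be its sample version. Let $\tilde\Gamma'$ be the average of $\phi_z\otimes\phi_z$ over the sampled next states and all actions. It also has mean $\Gamma$.

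For a target $Y$, put $\bar Y=\frac1M\sum_iY(Z_i)\phi_{Z_i}$. The infinite-data fit is $SY=\mathbb E[Y(Z)\phi_Z]$, and the sample fit is $\tilde SY=(I+\tilde\Gamma-\Gamma)^{-1}\bar Y$.

Let $\epsilon=M^{-1/3}$ and $Y_k=TQ_k$, which is deterministic. By Chebyshev's inequality, applied to the operators in Hilbert–Schmidt norm, the bounds
$$\|\tilde\Gamma-\Gamma\|\le\epsilon,\qquad\|\tilde\Gamma'-\Gamma\|\le\epsilon,\qquad\|\bar Y_k-SY_k\|_\lambda\le\epsilon\|Y_k\|$$
hold at all iterations $k<K$, except with probability $O(K\mathcal N^2M^{-1/3})$.

On this event, for $\epsilon\le\frac12$, we have $\|\tilde SY_k-SY_k\|_\lambda\le4\epsilon\|Y_k\|$. Writing $\|\cdot\|_M$ for the empirical norm, we also have
$$\|\tilde SY\|_\lambda^2\le6\|Y\|_M^2,\qquad\|TQ-TQ'\|_M^2\le\tfrac32\,2^d\|Q-Q'\|_\lambda^2$$
for all $Y$ and all $Q,Q'\in\mathcal H$. Therefore
$$\|\tilde Q_{k+1}-Q_{k+1}\|_\lambda\le3\cdot2^{d/2}\|\tilde Q_k-Q_k\|_\lambda+4\epsilon\|Y_k\|.$$
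Since $\|Y_{k+1}\|\le1+2^{d/2}\|Y_k\|$, we get $\|\tilde Q_K-Q_K\|\le C_d^K\epsilon$, which tends to zero for small $\kappa$. Theorem 7 then gives the first claim. Using $\tilde Q_K$ in place of $Q_K$ changes the right side of (12) by a term whose mean is $O(\|\tilde Q_K-Q_K\|)$, which gives the second. ∎

## VII. DISCUSSION

These results do not contradict the bounds of [8], which assume bounded iterates and $TQ_k\in\mathcal H$. They show that uniform sampling, bounded concentrability, a smooth $Q^*$ and a small regularization coefficient cannot replace those assumptions, even for an integrator.

Our rewards are built from symmetric patterns, and we make no claim about typical rewards or the servoing reward of [8]. We have not treated non-periodic boundaries, or truncated iterates once the truncation becomes active. Two questions remain open in the present model. One is whether Sobolev orders below four can be unstable. The other is the true size of the critical discount factor, which we have shown to be at least $2^{-d/2}$ and to decay faster than every power of $1/d$.
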